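# Pareto depth of order three or more does not characterize distributions in high dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Pareto depth of order $m$ is built from the expected normalized Pareto rank of a point among $m$ independent observations. It depends on a distribution only through its marginal medians and the joint law of the absolute deviations from them. This paper shows that, the medians being given, the depth determines that law in every dimension if and only if $m\le2$. For each $m\ge3$, and every dimension large enough in terms of $m$, two distinct distributions have the same depth at every point. Both are symmetric in each coordinate and have continuous, strictly positive densities on a cube. The loss is caused by the normalization: for atomless distributions, the expected unnormalized rank determines the law of the absolute deviations at all orders and in all dimensions.

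## 1. Introduction

A depth function replaces a multivariate distribution with a nested family of central regions (see, e.g. [1,2]). When distributions are compared through these regions, it matters whether any information has been lost. This is the characterization problem.

The answer depends on the depth. Zonoid depth determines every integrable distribution [3]. Halfspace depth determines finitely supported distributions [4,5] and those with smooth depth contours [6], but Nagy [7] showed that it does not determine distributions in general. A survey is given in [8].

Helander, Van Bever, Rantala and Ilmonen [9] introduced Pareto depth to rank curves by a vector of statistics of interest. Observations are replaced by their absolute deviations from the marginal medians and peeled into Pareto level sets. The rank of a point is divided by the number of level sets, and the population depth $PD_m$ is obtained by averaging over samples of size $m$. The authors study consistency and the usual depth axioms for every $m$. They leave open how the depth regions characterize the distribution.

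The closest available result concerns the limit $m\to\infty$. Extending [10], Calder, Esedoḡlu and Hero [11] proved that rescaled Pareto ranks converge to the solution of a Hamilton–Jacobi equation, and rates were obtained in [12]. The density can be read off this equation. At the other end, $PD_1$ is essentially a distribution function. One might therefore expect every order to determine the law of the absolute deviations. We know of no earlier result for $2\le m<\infty$.

We show that this expectation is correct for $m=2$, with no assumption on the distribution, and false for every $m\ge3$ once the dimension is large enough. Unlike the heavy-tailed examples of [7], our counterexamples have compact support. They are obtained by showing that the map from densities to depths changes orientation. The passage from a change of orientation to non-uniqueness is Krasnosel'skii's bifurcation argument [13]. The main work lies in constructing densities whose orientation can be computed.

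Section 2 recalls the definition of the depth and represents it by a signed measure. Section 3 states the results, and Section 4 describes the construction. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. General framework

Vectors are ordered componentwise, and $x\vee y$ is the componentwise maximum. For a list $z=(z_1,\dots,z_m)$ in $[0,\infty)^d$ and a set $S$ of labels, write $z_S=\bigvee_{i\in S}z_i$. The norm of a signed measure is its total variation.

The first *Pareto level set* of $z$ consists of the labels $i$ for which no $z_j\neq z_i$ satisfies $z_j\le z_i$. The next ones are found by removing these labels and repeating. Let $H(z)$ be the number of nonempty level sets. The rank $\mathrm{Rank}(x;z)$ is the number of level sets containing a point $z_i\le x$ with $z_i\ne x$.

For a distribution $P$ on $\mathbb R^d$, put $s^\circ=(|s_k-\mathrm{med}_k(P)|)_{k\le d}$. The *folded distribution* $\mu_P$ is the law of $T^\circ$ for $T\sim P$.

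**Definition 2.1 ([9, Definition 3.5]):** The Pareto depth of order $m$ is
$$PD_m(s,P)=1-E\left[\frac{\mathrm{Rank}(s^\circ;Z)}{H(Z)}\right],$$
where $Z=(Z_1,\dots,Z_m)$ is an i.i.d. sample from $\mu_P$.

As in the proofs of [9], deviations are measured from the medians of $P$. We consider only the unrefined depth ($\lambda=0$ in [9]). Given the medians, $\mu_P$ is the most that can be recovered. If $P$ is invariant under sign changes of the coordinates, then $\mu_P$ determines $P$.

For $S\neq\emptyset$, let $\varphi_S(z)=(-1)^{|S|-1}/H(z)$ if $S$ lies within one level set, and $\varphi_S(z)=0$ otherwise. Define
$$\Phi(z)=\sum_{S\neq\emptyset}\varphi_S(z)\,\delta_{z_S},\qquad G(\mu)=\int\Phi(z)\,\mu^{\otimes m}(dz).$$
Let $R(x;z)$ be the number of level sets containing a point $z_i\le x$. This is also the length of the longest chain of distinct points of $z$ in $[0,x]$. By inclusion–exclusion, the signed measure $\Phi(z)$ has distribution function $R(\cdot\,;z)/H(z)$ and total mass one.

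Since $R(x;z)=\lim_{t\downarrow0}\mathrm{Rank}(x+t\mathbf 1;z)$, the depth and the medians determine $G(\mu_P)$. Conversely, if $P$ has no atoms, then
$$PD_m(s,P)=1-G(\mu_P)([0,s^\circ])\quad\text{for all }s. \tag{1}$$

## 3. Characterization properties

We begin with the orders at which nothing is lost.

**Theorem 3.1:** *Let $m\in\{1,2\}$, and let $P,Q$ be distributions on $\mathbb R^d$ with the same marginal medians. If $PD_m(\cdot,P)=PD_m(\cdot,Q)$, then $\mu_P=\mu_Q$. Moreover, for all probability measures $\mu,\nu$ on $[0,\infty)^d$,*
$$\|\mu-\nu\|\le 2^d(d+1)^2\,\|G(\mu)-G(\nu)\|.$$

The main result shows that this extends to no other order.

**Theorem 3.2:** *For every $m\ge3$ there is $d_0(m)$ with the following property. For every $d\ge d_0(m)$, there are distributions $P\ne Q$ on $[-1,1]^d$ such that*

*(i) both have continuous, strictly positive densities on $[-1,1]^d$;*

*(ii) both are invariant under sign changes of the coordinates, so that their medians vanish and $\mu_P\ne\mu_Q$;*

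*(iii) $PD_m(s,P)=PD_m(s,Q)$ for every $s\in\mathbb R^d$.*

The same failure occurs for functional data. Let the statistics of interest form a bounded linear map from a Hilbert space onto $\mathbb R^d$, with $d\ge d_0(m)$, and lift $P$ and $Q$ by a linear right inverse. The two random functions have the same functional Pareto depth of order $m$, although their statistics of interest have different folded laws.

The responsible ingredient is the division by $H$.

**Theorem 3.3:** *Let $m,d\ge1$, and let $P,Q$ be atomless distributions on $\mathbb R^d$ with the same marginal medians. If the function $s\mapsto E[\mathrm{Rank}(s^\circ;Z)]$ is the same under $P$ and $Q$, then $\mu_P=\mu_Q$.*

Note that the division is harmless in the limit. Let $\mu_P$ have a continuous positive density $f$ on $[0,1]^d$. By [11, Theorems 1 and 2], $m^{-1/d}R(\cdot\,;Z)$ converges uniformly, almost surely, to a constant multiple of a monotone viscosity solution $U$ of $U_{x_1}\cdots U_{x_d}=f/d^d$. Hence $PD_m(s,P)\to1-U(s^\circ)/U(\mathbf 1)$. Being monotone, $U$ is differentiable almost everywhere, so the limit determines $f$ up to a factor, and therefore determines $f$. For such densities, characterization thus holds at orders $1$, $2$ and $\infty$, and fails in high dimensions at each order in between.

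## 4. Construction of the counterexamples

Fix $m\ge3$, and put $r=m-1$, $[r]=\{1,\dots,r\}$ and $\mathbb I=[0,1]^d$. Measures are identified with their densities when these exist.

Let $f$ be a continuous probability density on $\mathbb I$, and let $Z=(Z_1,\dots,Z_r)$ be i.i.d. from $f$. An additional point $y$ receives the label $0$. Define two kernel operators on signed measures by
$$A\delta_y=E\sum_{S\subset[r]}\varphi_{S\cup\{0\}}(y,Z)\,\delta_{y\vee Z_S},\qquad B\delta_y=E\sum_{\emptyset\ne S\subset[r]}\varphi_S(y,Z)\,\delta_{Z_S}, \tag{2}$$
where $y\vee Z_\emptyset=y$.

**Proposition 4.1:** *(i) $G$ is a continuous polynomial map from $C(\mathbb I)$ to itself, with derivative $m(A+B)$ at $f$. On $C(\mathbb I)$, $A$ is invertible and $B$ is compact.*

*(ii) When $A+B$ is invertible, set $\mathrm{ind}(f)=(-1)^\beta$, where $\beta$ counts the eigenvalues of $A^{-1}B$ in $(-\infty,-1)$ with algebraic multiplicity. If two continuous densities have opposite indices, then two distinct, strictly positive, continuous probability densities have the same image under $G$.*

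The index will be read from a scalar sequence. Let
$$p(x_1,x_2,e)=\tfrac12\big[(x_1+x_2+e)^r+(x_1+x_2)^r+(x_2+e)^r-x_2^r\big].$$
For an integer $q\ge1$ and $\varepsilon>0$, define
$$\alpha(z)=p(1-z^q,\,1-z^{q+1},\,\varepsilon),\qquad \sum_{K\ge1}\tau_Kz^{K-1}=\frac1{(1-z)\alpha(z)}. \tag{3}$$

**Proposition 4.2:** *There are $q$ and $\varepsilon$, with $(1+\varepsilon)^r<2$, such that $\tau_K>0$ for infinitely many $K$ and $\tau_K<0$ for infinitely many $K$.*

Fix such $q$ and $\varepsilon$, and put $\gamma=mr2^r$ and $J=4\gamma$.

**Example 4.1 (Bulk with three rare classes):** The parameters are an integer $K\ge q+2$, a number $0<\eta\le1/(3J)$, and $\omega_1,\dots,\omega_J\in(0,1)$. Each observation belongs to one of the following classes.

| Class $a$ | Probability $\pi(a)$ | Weight $w(a)$ |
|---|---|---|
| $b_j$, $1\le j\le J$ (bulk) | $(1-(2+\varepsilon)\eta)/J$ | $\omega_j$ |
| $c_1$ (rare) | $\eta$ | $q/(K-\frac12)$ |
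| $c_2$ (rare) | $\eta$ | $(q+1)/(K-\frac12)$ |
| $u$ (rare) | $\varepsilon\eta$ | $2$ |

The classes are ordered in two ways:
$$b_1<_1\dots<_1b_J<_1c_1<_1u<_1c_2,\qquad c_2<_2c_1<_2u<_2b_1<_2\dots<_2b_J.$$
Let $\ell_1(a),\ell_2(a)\in\{1,\dots,J+3\}$ be the positions of $a$ in these orders, and let $D=\lfloor d/2\rfloor$. An observation of class $a$ has coordinates
$$\frac{\ell_1(a)I_l+U_l}{J+4}\quad(l\le D),\qquad\frac{\ell_2(a)+U_l}{J+4}\quad(D<l\le d).$$
Here $I_l$ is Bernoulli with $\Pr(I_l=0)=D^{-w(a)}$, $U_l$ has density $6t(1-t)$ on $[0,1]$, and all these variables are independent. The mixture has a continuous density on $\mathbb I$.

**Proposition 4.3:** *Let $K\ge q+2$ and $\tau_K\ne0$. Then $\eta,\omega_1,\dots,\omega_J$ can be chosen so that, for all large $d$, the density of Example 4.1 has index $\mathrm{sign}(\tau_K)$.*

Informally, inverting $A$ means following, with signs, the running maximum of a growing sample. The classes $c_1$ and $c_2$ advance a counter by $q$ and $q+1$. Once the counter reaches $K$, or $u$ appears, the running maximum typically dominates most of the bulk. Up to scale, $\tau_K$ is the signed time spent before that moment. It oscillates because $u$ dominates $c_1$ but not $c_2$. The bulk is cut into $J$ classes to keep $A^{-1}$ bounded as $d$ grows.

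## 5. Final comments

Theorems 3.1 and 3.2 identify the orders at which Pareto depth determines the folded distribution in every dimension. When this property is needed, one can use order two or, for atomless distributions, the unnormalized mean rank of any order.

Theorem 3.2 is an existence result. Its proof gives no explicit $d_0(m)$, and the two densities it produces are close to each other. Open questions include (i) whether counterexamples exist in the plane, (ii) whether $d_0$ can be taken independent of $m$, and (iii) how far apart two folded distributions with the same depth can be.

## Appendix. Proofs

Besides Hurwitz's theorem on zeros of analytic functions, we use two classical results.

*Leray–Schauder degree* [14, Chapter 2]. The degree of $I-\Psi_t$ on a ball of a Banach space is constant along a compact homotopy $\Psi_t$ with no fixed point on the boundary. If $\Psi$ is compact, $\Psi(0)=0$ and $I-\Psi'(0)$ is invertible, then the degree on small balls around $0$ is $(-1)^\beta$. Here $\beta$ counts the eigenvalues of $\Psi'(0)$ in $(1,\infty)$ with algebraic multiplicity. In particular, this parity is constant along norm-continuous paths of compact linear operators without eigenvalue $1$.

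*Pringsheim's theorem* [15, Theorem IV.6]. A power series with nonnegative coefficients and finite radius of convergence $\varrho>0$ is singular at $\varrho$.

**Proof of Theorem 3.1:** It suffices to prove the inequality. For $m=1$, $G(\mu)=\mu$. For $m=2$,
$$\Phi(y,z)=\delta_y+\delta_z-\chi(y,z),$$
where $\chi(y,z)=\frac12(\delta_y+\delta_z)$ if $y\le z$ or $z\le y$, and $\chi(y,z)=\delta_{y\vee z}$ otherwise. Put $\sigma=\mu-\nu$ and $\bar\mu=(\mu+\nu)/2$, and consider the Markov kernel $\Pi\delta_y=\int\chi(y,z)\bar\mu(dz)$. Since $\Phi$ is symmetric and $\sigma$ has mass zero,
$$G(\mu)-G(\nu)=2(\sigma-\Pi\sigma).$$

We apply Doeblin's minorization argument. Drive the chain by i.i.d. $Z_i\sim\bar\mu$ and fair coins. On heads, it moves from $y$ to $y\vee Z_i$. On tails, it moves to the smaller of $y$ and $Z_i$ if they are comparable, and to $y\vee Z_i$ otherwise.

Suppose that $d$ heads are followed by a tail and that $Z_{d+1}\le Z_1\vee\dots\vee Z_d$. Then the chain is at $Z_{d+1}$, whatever its starting point. Among any $d+1$ points of $\mathbb R^d$, one lies below the maximum of the others. By exchangeability, our event thus has probability at least $c=2^{-d-1}/(d+1)$. Hence $\|\Pi^{d+1}\sigma\|\le(1-c)\|\sigma\|$, and
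$$c\|\sigma\|\le\|\sigma-\Pi^{d+1}\sigma\|\le(d+1)\|\sigma-\Pi\sigma\|=\tfrac{d+1}2\|G(\mu)-G(\nu)\|.\qquad\blacksquare$$

**Lemma A.1:** *For i.i.d. vectors $Z_i$ in $\mathbb R^d$, define*
$$M\delta_y=\sum_{j=1}^r\Pr(y\vee Z_1\vee\dots\vee Z_j\in\cdot\,,\ Z_1\not\le y),$$
$$\rho_n=\Pr(Z_i\not\le Z_1\vee\dots\vee Z_{i-1}\text{ for }2\le i\le n).$$
*Then $\|M^n\|\le r^n\rho_n$, $\rho_{n+n'}\le\rho_n\rho_{n'}$ and $\rho_n\le d^n/\lceil n/d\rceil!$.*

**Proof:** Expand $M^n\delta_y$ into $r^n$ terms. In each term, the first point drawn at a step is not below the maximum of the first points of the earlier steps. This gives the first bound. The second follows by splitting the sample into two blocks.

For the third, on the event defining $\rho_n$, each $Z_i$ strictly exceeds its predecessors in some coordinate $l_i$. For each of the $d^n$ choices of $(l_i)$, some coordinate is used at least $n/d$ times, and the corresponding i.i.d. values must be strictly increasing. ∎

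**Proof of Theorem 3.3:** The case $m=1$ is clear, so let $r=m-1\ge1$. Write $\mu=\mu_P$, $\nu=\mu_Q$, $\sigma=\mu-\nu$ and $\Psi=H\Phi$. The hypothesis gives $\int\Psi\,d\mu^{\otimes m}=\int\Psi\,d\nu^{\otimes m}$. Telescoping, and using that $\sigma$ has mass zero, we get
$$\sum_{j=0}^r\iint\big[\Psi(y,z)-\Psi(z)\big]\,(\mu^{\otimes j}\otimes\nu^{\otimes(r-j)})(dz)\,\sigma(dy)=0.$$

The bracket has distribution function $R(x;y,z)-R(x;z)$, which vanishes unless $x\ge y$. The bracket therefore equals its own image under $x\mapsto x\vee y$. For almost every $z$, no $z_i$ equals $y$, and the distribution function then equals $1$ at $x=y$. So the bracket is $\delta_y$ plus a combination, of norm at most $2^{m+1}$, of point masses at points $y\vee z_S\ne y$.

Since $\mu,\nu\le2\bar\mu$, where $\bar\mu=(\mu+\nu)/2$, it follows that $\sigma=N\sigma$ for a kernel satisfying $|N|\le CM$. Here $C$ is a constant and $M$ is built from $\bar\mu$. Lemma A.1 gives $\|\sigma\|\le(Cr)^n\rho_n\|\sigma\|\to0$. ∎

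**Proof of Proposition 4.1:** (i) Call a *cell* a set of lists on which, in each coordinate, the points have a fixed strict order. Each $\varphi_S$ is constant on cells. For $h_0,\dots,h_r\in C(\mathbb I)$, the measure $\int\varphi_S(z)\delta_{z_S}\prod_ih_i(z_i)\,dz$ has density
$$x\mapsto\sum_{v:\{1,\dots,d\}\to S}\int\varphi_S(z)\,1\{z_S\le x\}\prod_ih_i(z_i). \tag{A1}$$
Here $v(l)$ is the label attaining the maximum in coordinate $l$. The entry $z_{v(l),l}$ is set to $x_l$, and all other entries are integrated over $[0,1]$. This density is bounded by $m^d\prod_i\|h_i\|_\infty$, and is continuous by dominated convergence. So $G$ is a continuous polynomial map. By symmetry of $\Phi$, its derivative is $m(A+B)$.

Write $A=\Lambda-N$, where $\Lambda$ is the term $S=\emptyset$ in (2). It is multiplication by the continuous function $\Lambda(y)=E[1/H(y,Z)]\ge1/m$.

In formula (A1) for $Nh$, the map $v\equiv0$ contributes nothing, because $z_0$ would then dominate the other points of its level set. In every other term, $z_0\le x$ and some coordinate of $z_0$ is integrated. In the equivalent norm $\sup_xe^{-L(x_1+\dots+x_d)}|h(x)|$, the operator $N$ therefore has norm $O(1/L)$. Taking $L$ large shows that $A$ is invertible.

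Next, $B=B_2B_1$, where
$$B_1h(z,S)=\int\varphi_S(y,z)h(y)\,dy,\qquad B_2\psi=E\sum_{S\neq\emptyset}\psi(Z,S)\,\delta_{Z_S}.$$
Let $\mathcal Y$ be the space of functions $\psi(z,S)$ that are uniformly continuous on each cell of $\mathbb I^r$, with the supremum norm. For $z,z'$ in one cell, $\varphi_S(y,z)=\varphi_S(y,z')$ unless some $y_l$ lies between $z_{il}$ and $z'_{il}$. Thus $B_1h$ is Lipschitz on cells, with constant $O(\|h\|_\infty)$, and $B_1:C(\mathbb I)\to\mathcal Y$ is compact by the Arzelà–Ascoli theorem. As in (A1), $B_2:\mathcal Y\to C(\mathbb I)$ is bounded. Hence $B$ is compact.

(ii) Let $f_0,f_1$ have opposite indices. The operators depend continuously on the density. After mixing both densities with a small multiple of the uniform density, we may therefore assume that they are strictly positive.

Put $f_t=(1-t)f_0+tf_1$. The equation $G(f_t+h)=G(f_t)$ can be written as
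$$h+O_t(h)=-A_t^{-1}B_th,$$
where $O_t$ is a polynomial whose terms have degree at least two and depend continuously on $t$. By the contraction principle, $h\mapsto h+O_t(h)$ has a local inverse $\Theta_t$ on a ball independent of $t$. It is jointly continuous, and $\Theta_t(h)=h+O(\|h\|^2)$.

Fixed points of the compact homotopy $h\mapsto\Theta_t(-A_t^{-1}B_th)$ solve the equation. The degrees on a small ball at $t=0$ and $t=1$ are $\mathrm{ind}(f_0)$ and $\mathrm{ind}(f_1)$, which differ. So every small sphere contains a solution $h$ for some $t$. If the sphere is small enough, $f_t+h>0$. Comparing total masses gives $(1+\int h)^m=1$, whence $\int h=0$. The densities $f_t$ and $f_t+h$ are as required. ∎

**Proof of Proposition 4.2:** Put
$$\xi=\frac{2\pi}{2q+1},\qquad\varepsilon=\xi^{1+r/2},\qquad z=\exp\big(2i\xi-\xi^{3/2}v/q\big),$$
with $v\in\mathbb C$, and let $q\to\infty$. Since $2q\xi=2\pi-\xi$, locally uniformly in $v$,
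$$1-z^q=i\xi+\xi^{3/2}v+O(\xi^2),\qquad1-z^{q+1}=-i\xi+\xi^{3/2}v+O(\xi^2).$$
As $r\ge2$, we have $\varepsilon=O(\xi^2)$. Also $\varepsilon\xi^{r-1}=\xi^{3r/2}$. Therefore, locally uniformly,
$$2\xi^{-3r/2}\alpha(z)\to2(2v)^r+r(-i)^{r-1}.$$

The limit has a zero with $\mathrm{Re}\,v>0$. For $r=2$, take $v=e^{i\pi/4}/2$. For $r\ge3$, the zeros are $r$ equally spaced points on a circle around $0$. By Hurwitz's theorem, $\alpha$ has a zero in $|z|<1$ for large $q$. For large $q$, we also have $(1+\varepsilon)^r<2$.

The series (3) thus has radius of convergence less than one. It has no singularity on $[0,1)$, where $\alpha>0$. By Pringsheim's theorem, its coefficients are neither eventually nonnegative nor eventually nonpositive. ∎

**Proof of Proposition 4.3:** We first describe the model that emerges as $d\to\infty$. We then choose $\eta$, the $\omega_j$ and $d$, in this order. Note that each bulk class has probability at most $1/J$, as do the rare classes together.

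*Step 1: A model on counts.* A *state* is a nonzero vector $k$ of nonnegative integers indexed by the classes. It stands for the maximum of independent observations with these class counts. Say that $k$ *covers* the class $a$ if
$$\sum_{a'>_1a}k_{a'}w(a')>1\quad\text{and}\quad k_{a'}>0\text{ for some }a'>_2a. \tag{A2}$$
Covering is monotone in $k$. The covered bulk classes form an initial segment of $b_1,\dots,b_{J-1}$.

Given $k$ and classes $\mathbf a=(a_1,\dots,a_r)$, order the labels $0,\dots,r$ as follows, for $i,j\in[r]$:

- $i\prec j$ if $(a_i,a_j)=(c_1,u)$;
- $i\prec0$ if $k$ covers $a_i$;
- $0\prec i$ if $a_i=u$ and $k$ is supported on $c_1$.

This is a strict partial order, since a state covering $u$ covers $c_1$, and a state supported on $c_1$ covers nothing. It determines level sets and coefficients $\varphi_S(k,\mathbf a)$.

Let $e(\mathbf a_S)$ be the vector of counts of $(a_i)_{i\in S}$. With the $a_i$ i.i.d. from $\pi$, define an operator on $\ell^1$ by
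$$A_\omega\delta_k=E\sum_{S\subset[r]}\varphi_{S\cup\{0\}}(k,\mathbf a)\,\delta_{k+e(\mathbf a_S)}.$$
When it is invertible, define a finite matrix, indexed by pairs $(\mathbf a,S)$ with $\emptyset\ne S\subset[r]$, by
$$\Gamma_\omega(\mathbf a,S;\mathbf a',S')=\pi^{\otimes r}(\mathbf a')\sum_k\varphi_S(k,\mathbf a)\,\big(A_\omega^{-1}\delta_{e(\mathbf a'_{S'})}\big)(k).$$
These definitions also make sense for $\omega=0$.

*Step 2: Zero bulk weights.* Let $\omega=0$. The order of Step 1 then depends on $k$ only through its *profile* $\theta=(j,k_1,k_2,k_u)$. Here $j$ is the largest index of a bulk class present ($0$ if there is none), and $k_1,k_2,k_u$ are the rare counts capped at $K$. There are finitely many profiles, and adding observations can only increase them. Let
$$W(\theta)=k_1w(c_1)+k_2w(c_2)+2k_u,$$
which never equals $1$.

The operator $A_0$ is block triangular with respect to profiles. Call a class *idle* for $\theta$ if adding it leaves $\theta$ unchanged. The diagonal block of $\theta$ is convolution by the coefficients of the polynomial
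$$p_\theta(\zeta)=E\Big[H^{-1}\prod_{i\in F}(1-\zeta_{a_i})\Big], \tag{A3}$$
where $F\subset[r]$ is the rest of the level set of $0$, and $\zeta_a=0$ for non-idle classes. We claim that $p_\theta$ has no zero in the closed unit polydisc.

Suppose first that $j=0$ or $W>1$. An idle class occurring in $F$ is then rare or equal to $b_j$, because lower bulk classes are covered. Such a class occurs with probability at most $2r/J$. Hence
$$|p_\theta|\ge\frac1m-\frac{2r\,2^r}J=\frac1{2m}.$$

Suppose next that $j\ge1$ and $W<1$. Then $0$ is incomparable with every other label, and no rare class is idle. We have $H=2$ if both $c_1$ and $u$ occur in $\mathbf a$, and $H=1$ otherwise. Only labels of class $u$ can lie outside $F$. By inclusion–exclusion, whenever $\zeta_u=0$, the expectation in (A3) equals
$$p\Big(\eta(1-\zeta_{c_1}),\ \eta(1-\zeta_{c_2})+\sum_i\pi(b_i)(1-\zeta_{b_i}),\ \varepsilon\eta\Big). \tag{A4}$$
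Thus $p_\theta=\eta^rp(1,x,\varepsilon)$ with $\mathrm{Re}\,x\ge1$. Since $\max(1,|x|)\le|x+1|$,
$$\left|\frac{p(1,x,\varepsilon)}{(x+1)^r}-1\right|\le(1+\varepsilon)^r-1<1.$$
This proves the claim.

Each $1/p_\theta$ is therefore analytic near the closed polydisc, and has summable coefficients. So every diagonal block is invertible on $\ell^1$, and hence so is $A_0$.

Let $\bar A,\bar B$ be the finite matrices defined by (2) on profiles, with $y\vee Z_S$ replaced by the profile of $k+e(\mathbf a_S)$ and $Z_S$ by that of $e(\mathbf a_S)$. The matrix $\bar A$ is triangular. Its diagonal entries are the values of $p_\theta$ with all idle variables equal to $1$. These are nonnegative and nonzero, so $\det\bar A>0$.

Passing to profiles carries $A_0$ to $\bar A$, and hence $A_0^{-1}$ to $\bar A^{-1}$. Factoring $\bar B=\bar B_2\bar B_1$ as in the proof of Proposition 4.1, we get $\Gamma_0=\bar B_1\bar A^{-1}\bar B_2$. Thus
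$$\det(I+\Gamma_0)=\det(\bar A+\bar B)/\det\bar A. \tag{A5}$$

*Step 3: Choice of $\eta$.* We show that (A5) has the sign of $\tau_K$ for small $\eta$.

For $j\ge1$ and $W<1$, the label $0$ affects neither $H$ nor the levels of the other labels. All these columns of $\bar B$ therefore equal one vector $\kappa$, whose entries sum to one. Put $V=\kappa\mathbf 1^\top-\bar B$, which vanishes on these columns. The columns of $\bar A+\bar B$ sum to one, so those of $\bar A-V$ sum to zero.

Let $\Omega=\{\theta:j=J,\ W<1\}$. For $\theta\in\Omega$, a bulk label is idle and lies in $F$. Any $\mathbf a$ containing a bulk class thus contributes terms to $\bar A\delta_\theta$ that cancel in pairs. So $\bar A\delta_\theta$ is $\eta^r$ times a vector independent of $\eta$.

Let $A'$ be $\bar A$ with the columns in $\Omega$ divided by $\eta^r$. Then $\det(\bar A+\bar B)$ has the sign of
$$\det\big(A'-V+\kappa v^\top\big),\qquad v=\eta^{-r}\mathbf 1_\Omega+\mathbf 1_{\Omega^c}.$$
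The columns of $A'-V$ still sum to zero. This matrix is thus singular, and the determinant is linear in $v$. After multiplication by $\eta^r$, it converges as $\eta\to0$ to
$$\det(A'+C),\qquad C=\kappa\mathbf 1_\Omega^\top-V,$$
where, for the rest of this step, all matrices are evaluated at $\eta=0$.

The triangular matrix $A'$ still has a positive diagonal. On $\Omega$, the entries are $p(1,1,\varepsilon)$. For $1\le j<J$ and $W<1$, they are $(1-j/J)^r$. Elsewhere they are at least $1/(2m)$.

At $\eta=0$, only bulk classes are drawn. So the range of $C$ lies in the space $\mathcal P$ of vectors supported on the profiles $\theta_j=(j,0,0,0)$, $1\le j\le J$. For $j<J$, we have $C\delta_{\theta_j}=0$, and $A'\delta_{\theta_j}$ is a vector of $\mathcal P$ with sum zero. These $J-1$ vectors are independent, so $CA'^{-1}$ annihilates all zero-sum vectors of $\mathcal P$. It therefore has rank at most one on $\mathcal P$. Using $\mathbf 1^\top V=\mathbf 1^\top A'$, we obtain
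$$\det(I+CA'^{-1})=1+\mathbf 1^\top CA'^{-1}\delta_{\theta_J}=\mathbf 1_\Omega^\top A'^{-1}\delta_{\theta_J}.$$

The vector $A'^{-1}\delta_{\theta_J}$ is supported on profiles with $j=J$. Among these, $\Omega$ is the lower set given by $k_u=0$ and $qk_1+(q+1)k_2<K$. By (A4), with all $\zeta_{b_i}=1$, the restriction of $A'$ to $\Omega$ is truncated multiplication by $p(1-\zeta_{c_1},1-\zeta_{c_2},\varepsilon)$. The last display is thus the sum over $\Omega$ of the Taylor coefficients of the reciprocal of this polynomial. By (3), that sum is $\tau_K$.

Fix $\eta$ so that $\det(I+\Gamma_0)$ is nonzero and has the sign of $\tau_K$.

*Step 4: Choice of the bulk weights.* Let all $\omega_i>0$. Suppose that $k$ covers $b_1,\dots,b_{j-1}$, which is no restriction if $j=1$. Let $\tilde\rho_n(k)$ be the probability that, as $n$ i.i.d. classes are successively added to $k$, none is covered when it arrives.

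Once $b_i$ has arrived $\lfloor1/\omega_i\rfloor+1$ times, all lower bulk classes are covered. Call *current* the highest $b_i$ with $i>j$ for which this has happened, or $b_j$ if there is none. An uncovered arrival is rare, current, or a bulk class above the current one. The last case occurs at most $n_j=\sum_{i>j}(\lfloor1/\omega_i\rfloor+1)$ times. The first two together have conditional probability at most $2/J$. Hence
$$\tilde\rho_n(k)\le(n+1)^{n_j}(2/J)^{n-n_j}. \tag{A6}$$

Split $A_\omega=\tilde\Lambda-\tilde N$ as before, with $\tilde\Lambda\ge1/m$. Labels sharing a level set with $0$ are uncovered. The argument of Lemma A.1 therefore bounds the $n$th term of $\tilde\Lambda^{-1}\sum_n(\tilde N\tilde\Lambda^{-1})^n\delta_k$ by $m\gamma^n\tilde\rho_n(k)$. Since $2\gamma/J=1/2$, the operator $A_\omega$ is invertible, and
$$\|A_\omega^{-1}\delta_k\|\le C_j\quad\text{whenever $k$ covers }b_1,\dots,b_{j-1}. \tag{A7}$$
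Importantly, $C_j\ge1$ depends on $\omega$ only through $\omega_{j+1},\dots,\omega_J$.

We require that no nonnegative integer combination of the weights equals $1$. Call $k$ *exceptional* if it covers more classes than it does with $\omega=0$. The additional classes are bulk classes.

Let $b_{j-1}$ be the highest bulk class covered by an exceptional $k$. The rare classes in $k$ have total weight below $1$, since otherwise $b_{j-1}$ would also be covered with $\omega=0$. As $b_j$ is not covered, it follows that
$$\sum_{a>_1b_j}k_aw(a)<1.$$
Indeed, if the second condition in (A2) fails for $b_j$, this sum involves only rare classes. The sum takes finitely many values below $1$. It is thus at most $1-\Delta_j$, where $\Delta_j>0$ depends on $\omega$ only through $\omega_{j+1},\dots,\omega_J$. Since $b_{j-1}$ is covered, $k_{b_j}>\Delta_j/\omega_j$.

Let $g=A_0^{-1}\delta_e$, where $e$ is one of the finitely many states $e(\mathbf a_S)$. Then
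$$A_\omega^{-1}\delta_e-g=A_\omega^{-1}(A_0-A_\omega)g.$$
The column $(A_0-A_\omega)\delta_k$ vanishes unless $k$ is exceptional. It has norm at most $2^m$ and is supported on states $k'\ge k$. By (A7),
$$\|A_\omega^{-1}\delta_e-g\|\le2^m\sum_{j=2}^JC_j\sum_{k:\,k_{b_j}>\Delta_j/\omega_j}|g(k)|.$$

Since $g\in\ell^1$ does not depend on $\omega$, the right side can be made arbitrarily small by choosing $\omega_J,\omega_{J-1},\dots,\omega_1$ in turn. At each choice, we avoid the countably many values that would make a combination of weights equal to $1$. The coefficients $\varphi_S(k,\mathbf a)$ also change only at exceptional states, whose $|g|$-mass obeys the same bound. Thus $\Gamma_\omega$ can be made arbitrarily close to $\Gamma_0$.

Fix $\omega$ so that $\det(I+\Gamma_\omega)$ is nonzero and has the sign of $\tau_K$.

*Step 5: Choice of $d$.* Let $Y$ be the maximum of independent observations with fixed counts $k$, and let $|k|$ be their number. Let $X$ be an independent observation of class $a$. We claim that, as $d\to\infty$,
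$$\Pr(X\le Y)\to1\{k\text{ covers }a\}. \tag{A8}$$
Let $\Sigma\neq1$ be the sum in (A2). There are three cases.

- If $k$ covers $a$, then $X_l\le Y_l$ for $l>D$. For $l\le D$, this can fail only if all observations of classes $a'>_1a$ have $I_l=0$. The failure probability is at most $D^{1-\Sigma}\to0$.
- If $\Sigma<1$, the events $X_l>Y_l$, $l\le D$, are independent. Each has probability at least $D^{-\Sigma}(1-D^{-w(a)})/(|k|+1)$, so one of them occurs with probability tending to one.
- If the second condition in (A2) fails, each of the independent events $X_l>Y_l$, $l>D$, has probability at least $1/(|k|+1)$.

This proves (A8). A single observation covers a class only when it has class $u$ and the covered class is $c_1$. Moreover, $Y\le X$ means that each observation forming $Y$ lies below $X$. Hence, with probability tending to one, $Y$ and $r$ further observations are ordered exactly as in Step 1.

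It follows that $\limsup_d\rho_n$ obeys (A6) with $j=1$. Choose $n_0$ for which that bound is below $(3/J)^{n_0}$. By submultiplicativity, $\rho_n\le(3/J)^{n-n_0}$ for all $n$ and all large $d$.

The operator $N$ in the proof of Proposition 4.1 satisfies $|N|\le2^rM$. By Lemma A.1, the $n$th term of
$$A^{-1}\delta_y=\Lambda^{-1}\sum_{n\ge0}(N\Lambda^{-1})^n\delta_y \tag{A9}$$
has norm at most $m\gamma^n\rho_n=O((3/4)^n)$, uniformly in $y$ and in large $d$. So $A$ is invertible on signed measures. This inverse extends the one on $C(\mathbb I)$, and therefore preserves $L^1(\mathbb I)$.

Let $\mathcal L$ be the $L^2$ space of pairs $(z,S)$ under $f^{\otimes r}$ and counting measure. The operator $\Gamma=B_1A^{-1}B_2$ maps $\mathcal L$ boundedly into $\mathcal Y$, since $B_2$ maps $\mathcal L$ to $L^1(\mathbb I)$ and $B_1$ extends boundedly from $L^1(\mathbb I)$ to $\mathcal Y$. Reversing a product of two bounded operators preserves its nonzero eigenvalues and their algebraic multiplicities. Applying this twice, we see that these are the same for $A^{-1}B$ on $C(\mathbb I)$, for $\Gamma$ on $\mathcal Y$, and for $\Gamma$ on $\mathcal L$.

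On $\mathcal L$, the operator $\Gamma$ has the uniformly bounded kernel
$$\int\varphi_S(y,z)\,\big(A^{-1}\delta_{z'_{S'}}\big)(dy).$$
Insert (A9), and evaluate at independent samples $Z,Z'$. The $n$th term is a conditional expectation of a finite sum of products of bounded factors $\varphi$ and $1/\Lambda$. Each factor is evaluated at a maximum of boundedly many independent observations, and compares it with an independent $r$-sample.

By (A8), the factors $\varphi$ equal their counterparts in Step 1 with probability tending to one. Taking conditional expectations, $\Lambda(Y)-\tilde\Lambda(k)\to0$ in probability. Each term thus approaches the corresponding term of the series in Step 4. The tails of both series are uniformly small.

Consequently, $\Gamma-\tilde\Gamma\to0$ in Hilbert–Schmidt norm. Here $\tilde\Gamma$ acts as $\Gamma_\omega$ on functions of $S$ and the classes of $z$, and as zero on their orthogonal complement. The class of an observation is determined by its last coordinate, so this is well defined.

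The norm of $(I+\tilde\Gamma)^{-1}$ does not depend on $d$. For large $d$, the segment from $I+\tilde\Gamma$ to $I+\Gamma$ therefore consists of invertible operators. Hence $A+B$ is invertible, and
$$\mathrm{ind}(f)=\mathrm{sign}\det(I+\Gamma_\omega)=\mathrm{sign}(\tau_K).\qquad\blacksquare$$

**Proof of Theorem 3.2:** By Proposition 4.2, there are $K,K'\ge q+2$ with $\tau_K>0>\tau_{K'}$. For all large $d$, Proposition 4.3 gives two continuous densities on $\mathbb I$ with opposite indices. Proposition 4.1 then gives distinct, strictly positive, continuous probability densities $f,\tilde f$ with $G(f)=G(\tilde f)$.

Let $P$ and $Q$ have densities $2^{-d}f(|s_1|,\dots,|s_d|)$ and $2^{-d}\tilde f(|s_1|,\dots,|s_d|)$. They satisfy (i) and (ii), and their folded densities are $f$ and $\tilde f$. Property (iii) follows from (1). ∎
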